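# The Exact Price of Proportional URLLC Puncturing under Convex eMBB Rate Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** When URLLC packets puncture eMBB transmissions, the simplest rule is to spread them over the eMBB users in proportion to their allocations. In the fluid, flat-fading model of Anand, de Veciana and Shakkottai, this rule is optimal for linear rate losses but not for convex ones. We determine exactly how much it can lose. For each URLLC load $\rho$ we give a formula for the largest factor $G(\rho)$ by which any scheduler, even one with clairvoyant placement, can enlarge the eMBB capacity region of proportional placement. The worst case is taken over all convex losses, numbers of users and demand distributions.

The factor equals $1+\rho$ if and only if $\rho\le 3/4$. As $\rho\to1$ it is asymptotic to $L/\ln L$, where $L=\ln\frac1{1-\rho}$. The value $1+\rho$ for $\rho\le3/4$ and this asymptotic law also hold when demands are i.i.d. over any fixed number of minislots. Minislot-homogeneous schedulers gain at most $1+\rho$ over proportional placement at every load. In the worst case, which allows the peak demand to approach the system bandwidth, they too lose the full factor $G(\rho)$.

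## I. Introduction

A 5G base station assigns resources to enhanced mobile broadband (eMBB) users once per slot. Ultra-reliable low-latency (URLLC) packets arrive during the slot and overwrite part of that assignment, one minislot at a time. An eMBB user's rate loss depends on the fraction of its allocation that is overwritten, and users differ in how much they tolerate.

Anand, de Veciana and Shakkottai [1] formulated the resulting joint scheduling problem. For linear losses they proved that nothing is lost by placing URLLC traffic uniformly over the band. The fluid version of this rule is *resource proportional* (RP) placement. For convex losses they developed a joint scheduler that solves a convex program in every slot, and their simulations show it outperforming an RP baseline.

This leaves a quantitative question. *How large can the benefit of joint scheduling be?* An elementary argument bounds it by the factor $1/(1-\rho)$ at URLLC load $\rho$. That bound is weak at high load, and it does not tell us which placement rules realize the benefit.

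### A. Main Contributions

We answer the question for continuous convex loss functions, which may depend on the user and the channel state.

**Exact price.** Theorem 1 gives the worst-case factor $G(\rho)$ at every load, as a maximum over one integer and one real parameter. The upper bound allows arbitrary dependence between minislots and clairvoyant placement. It is approached by puncturing the band in a fixed priority order, with demands that are constant over a slot. By Theorem 2, $G(\rho)=1+\rho$ exactly up to $\rho=3/4$, and $G$ grows like $L/\ln L$ in heavy load.

**Independent minislots.** Under the i.i.d. assumption of [1], with any fixed number of minislots, the price is still $1+\rho$ for $\rho\le3/4$ and still asymptotic to $L/\ln L$ (Theorem 3). With two or more independent minislots and $\rho>3/4$, we give bounds but not the exact value.

**Minislot-homogeneous policies.** The policies analyzed for convex losses in [1] divide a minislot's demand in shares chosen before it arrives. Such policies improve on RP placement by at most $1+\rho$. Over all peak demands, their worst-case distance from the optimum is the same as that of RP placement (Theorem 4). In particular, they give no constant-factor approximation of the capacity region.

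### B. Related Work

The closest work is [1], which supplies the model and the policy classes but gives no approximation ratio for them. Pedersen et al. [2] found by simulation that it helps to take the eMBB transmissions into account when choosing which to puncture. Alsenwi et al. [3] optimize per-user puncturing weights under a risk criterion. Bairagi et al. [4] study max-min fairness with linear losses, and Pijnappel, Borst and Whiting [5] analyze joint schedulers with channel variations over time and frequency. We know of no earlier tight worst-case comparison of proportional and optimal placement under convex losses.

The resources that survive puncturing form a random supply shared by agents with concave valuations. Efficient sharing rules, and the conditions under which they are linear, go back to Borch [6] and Wilson [7]. Rationing a random supply by priority is studied by Chao and Wilson [8].

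Reducing a worst-case ratio to extremal valuations is familiar from efficiency-loss analysis [9]. Capped valuations on widely separated scales are a common device for lower bounds; see, e.g., [10]. We also use standard vertex and uncrossing arguments from linear programming. The main work here is to prove that complete separation of scales is exactly optimal.

## II. System Model

**Traffic model.** A slot has $M$ minislots and one unit of divisible resources. The URLLC demand in minislot $m$ is $D(m)\in[0,1/M]$. Put
$$D=\sum_mD(m),\qquad \rho=\mathbb E D\in(0,1),\qquad Y=1-D,\qquad \mu=1-\rho .$$
Demand vectors are i.i.d. across slots and independent of the channel. Within a slot their joint distribution is arbitrary unless stated otherwise.

**Channel and loss model.** There are finitely many users and finitely many channel states, and the state is i.i.d. across slots. In state $s$, user $u$ has peak rate $\hat r_u^s>0$ and a continuous, convex, nondecreasing loss function $h_u^s:[0,1]\to[0,1]$ with $h_u^s(0)=0$. Write
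$$v_u^s(y)=1-h_u^s(1-y).$$
This function is concave and nondecreasing, and $y\le v_u^s(y)\le1$. If the user is allocated $\phi_u$ and an amount $Z_u$ survives puncturing, its rate is $\hat r_u^s\phi_uv_u^s(Z_u/\phi_u)$. The rate is zero when $\phi_u=0$.

**Class of schedulers.** A policy sees the channel state and divides each minislot among the users before it sees the slot's demands. It then places the demands. Our upper bounds for general policies use only
$$\sum_u\phi_u=1,\qquad 0\le Z_u\le\phi_u,\qquad \sum_uZ_u=Y. \tag{1}$$
They therefore hold for any slicing of time and frequency, and for placement that knows all the demands of the slot. Our lower bounds use causal policies.

The capacity region $\mathcal C$ consists of the nonnegative vectors dominated by the long-term rates of some policy. Under RP placement each user holds a fixed fraction $\phi_u$ of the band and $Z_u=\phi_uY$. The region of these policies is $\mathcal C^{RP}$.

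**Performance measure.** For two regions let
$$\theta(\mathcal C,\mathcal C')=\inf\{\theta>0:\mathcal C\subseteq\theta\,\mathcal C'\}.$$
The *gain* of user $u$ under a policy, in a given state, is
$$g_u=\frac{\phi_u\,\mathbb E\,v_u(Z_u/\phi_u)}{\mathbb E\,v_u(Y)}. \tag{2}$$
We omit the state from the notation. Randomized allocations are handled by conditioning on the allocation and averaging.

**Lemma 1.** *If every policy in a class has $\sum_ug_u\le\theta$ in every state, then the region of that class lies in $\theta\,\mathcal C^{RP}$. In a system with one state, $\theta(\mathcal C,\mathcal C^{RP})\ge\sum_ug_u$ for every policy.*

*Proof.* Put $b_u=\hat r_u\mathbb Ev_u(Y)>0$. The policy gives user $u$ the mean rate $g_ub_u$. RP policies give exactly the rates $\phi_ub_u$ with $\sum_u\phi_u=1$. Both claims follow. ∎

Since $\mathbb Ev_u(Y)\ge\mu$ and $v_u\le 1$, we always have $\sum_ug_u\le1/\mu$. This is the elementary bound mentioned above.

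## III. The Price of Proportional Placement

### A. Characterization of the price

Call $(k,\phi)$ *admissible* if $k\ge1$ is an integer, $\phi\in(0,1)$, and
$$\phi(1-\phi)\ge\mu,\qquad k\phi+\phi(1-\phi)\le1 .$$
Define
$$G(\rho)=\max\left\{1+\rho,\ \max_{(k,\phi)\text{ admissible}}\left[2-\phi(1-\phi)-k\phi+\frac{k\phi}{\phi+(1-\phi)\left(\frac{\mu}{\phi(1-\phi)}\right)^{1/k}}\right]\right\}. \tag{3}$$
The inner maximum is omitted if no pair is admissible.

**Theorem 1.** *Every system with load $\rho$ satisfies $\mathcal C\subseteq G(\rho)\,\mathcal C^{RP}$. For each $\rho$ and $M$, the supremum of $\theta(\mathcal C,\mathcal C^{RP})$ over these systems equals $G(\rho)$. It is approached with one channel state, demands $D(1)=\dots=D(M)$, losses of the form $h(x)=(x-1+a)_+/a$, and a policy that punctures the band in a fixed order.*

The upper bound follows from Lemmas 1–4. The matching construction is in Appendix E.

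**Theorem 2.** *We have $G(\rho)=1+\rho$ for $\rho\le3/4$ and $G(\rho)>1+\rho$ for $\rho>3/4$. As $\rho\to1$,*
$$G(\rho)=(1+o(1))\frac{L}{\ln L},\qquad L=\ln\frac1{1-\rho}.$$

The proof is in Appendix F.

**Remarks.** **(i)** By the proof of Lemma 1, $\mathcal C^{RP}$ is also the region obtained by giving each slot to a single user. Thus $G(\rho)$ is the largest possible benefit of letting several eMBB users share a slot.

**(ii)** If $\mathbf c^*\in\mathcal C$ maximizes a utility, then $\mathbf c^*/G(\rho)\in\mathcal C^{RP}$. For logarithmic utilities, the best RP policy therefore falls short of the optimal sum utility by at most $\ln G(\rho)$ times the number of users. This comparison assumes that the eMBB scheduler uses the loss-corrected rates $b_u$.

**(iii)** Convexity cannot be dropped. Suppose demand is deterministic and a user loses everything at some puncturing fraction in $(0,\rho)$. That user gets zero rate under RP placement, but a positive rate if another user absorbs the demand.

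### B. Reduction to separated scales

We replace the scheduling problem by a finite optimization problem.

**Definition 1.** An *array* is a finite family of entries $(p_e,\ell_e,\phi_e)$ with $\mu<p_e\le1$, $\ell_e>0$, $\phi_e>0$ and $\sum_e\phi_e\le1$. We call these the *level*, *length* and *bandwidth* of entry $e$. Put $a_e=\ell_e/\phi_e$ and
$$T(x)=\sum_e\ell_e(p_e-x)_+,\qquad \kappa(a)=\min_{x\ge0}\{xa+T(x)\},\qquad d(a)=\max\{\kappa(a),\mu a\}.$$
The gain of entry $e$ is $g_e=p_e\ell_e/d(a_e)$. The *value* of the array is $1+\sum_e(g_e-\phi_e)$.

An entry describes a user who needs $\ell_e$ surviving resources and receives on average a fraction $p_e$ of them. By linear programming duality,
$$\kappa(a)=\max\Big\{\sum_ep_ez_e:\ 0\le z_e\le\ell_e,\ \sum_ez_e\le a\Big\}. \tag{4}$$

**Lemma 2.** *For every policy and state, $\sum_ug_u$ is at most the value of some array.*

For $q\in(0,1]$, define the weighted harmonic mean
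$$H_q(w,\phi)=\Big(\frac{1-q}{w}+\frac q\phi\Big)^{-1},$$
extended by continuity to nonnegative arguments. It is nondecreasing, concave and positively homogeneous in $(w,\phi)$.

**Definition 2.** A *chain* consists of pairs $(\phi_i,q_i)$, $i=0,\dots,k$, with $k\ge0$ and
$$\phi_i\ge0,\qquad q_i\in(0,1],\qquad \sum_i\phi_i\le1,\qquad \prod_iq_i\ge\mu .$$
Its gains are $g_0=\min\{1,\phi_0/q_0\}$ and $g_i=H_{q_i}(1,\phi_i)$ for $i\ge1$. Its value is $1+\sum_i(g_i-\phi_i)$. Let $P$ be the supremum of the values of chains.

Chains describe users whose needs lie on widely separated scales. The next lemma is the main step. It says that overlapping scales never do better.

**Lemma 3.** *Every array has value at most $P$.*

**Lemma 4.** $P\le G(\rho)$.

These three lemmas are proved in Appendices A–D.

## IV. Independent Minislots

Let $G_M(\rho)$ be the supremum of $\theta(\mathcal C,\mathcal C^{RP})$ over systems of load $\rho$ with i.i.d. demands $D(1),\dots,D(M)$. Theorem 1 gives $G_1=G$.

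**Theorem 3.** *For every $M\ge1$:*

1. *$1+\rho\le G_M(\rho)\le G(\rho)$. Hence $G_M(\rho)=1+\rho$ for $\rho\le3/4$.*
2. *For fixed $M$, $G_M(\rho)=(1+o(1))L/\ln L$ as $\rho\to1$.*
3. *If $4M\mu>\rho$, then $G_M(\rho)\le(1+\rho)\big/\big(1-\sqrt{\rho/(4M\mu)}\big)$.*

The proof is in Appendix F. Part 3 shows that, at a fixed load, averaging over many independent minislots brings the price back to $1+\rho$. Part 2 shows that no fixed number of minislots keeps it bounded over all loads.

## V. Minislot-Homogeneous and Other Preset-Share Policies

Following [1], a system has *sharing factor* $1-\delta$, where $\delta\in(0,1)$, if $D(m)\le(1-\delta)/M$ almost surely for all $m$.

**Definition 3.** A *preset-share* policy gives user $u$ a fraction $\phi_u$ of the band throughout the slot and places $\gamma_{u,m}D(m)$ on it in minislot $m$. The shares are chosen before $D(m)$ is seen and may depend on earlier demands. They satisfy
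$$\gamma_{u,m}\ge0,\qquad \sum_u\gamma_{u,m}=1,\qquad (1-\delta)\gamma_{u,m}\le\phi_u .$$
The region of these policies is $\mathcal C^{PS}$.

The last constraint makes the placement feasible at peak demand. In our normalization, this class contains the minislot-homogeneous policies of [1] and their causal minislot-dependent generalization. It also contains RP placement.

**Theorem 4.**

1. *At every load and sharing factor, $\mathcal C^{PS}\subseteq(1+\rho)\,\mathcal C^{RP}$. For every $\rho$ and $M$ this factor is approached by minislot-homogeneous policies, with deterministic demands and $\delta=\mu$.*
2. *For each $\rho$ and $M$, the supremum of $\theta(\mathcal C,\mathcal C^{PS})$ over all systems of load $\rho$ and all $\delta\in(0,1)$ equals $G(\rho)$. If demands must be i.i.d. over the $M$ minislots, this supremum is $1+\rho$ for $\rho\le3/4$, and is asymptotic to $L/\ln L$ as $\rho\to1$ with $M$ fixed.*

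The proof is in Appendix G.

**Remark.** Any gain over RP placement beyond $1+\rho$ requires a policy outside the preset-share class. Adapting the shares to past demands does not suffice, whereas puncturing in a fixed order can.

## VI. Numerical Values

The table evaluates (3) to two decimals.

| $\rho$ | 0.4 | 0.6 | 0.75 | 0.9 | 0.99 | 0.999 |
|---|---|---|---|---|---|---|
| Elementary bound $1/(1-\rho)$ | 1.67 | 2.50 | 4 | 10 | 100 | 1000 |
| Exact price $G(\rho)$ | 1.40 | 1.60 | 1.75 | 1.98 | 2.52 | 3.04 |

The price is unbounded, but it grows very slowly. Even at load $0.9$, RP placement can deliver more than half of every user's optimal rate.

## VII. Conclusion

For convex losses in the model of [1], we have found the exact worst-case benefit of joint eMBB/URLLC scheduling over proportional placement. It is $1+\rho$ up to load $3/4$ and is given by (3) at all loads. Preset-share policies never gain more than $1+\rho$. The exact value of $G_M(\rho)$ for $M\ge2$ and $\rho>3/4$ is not determined here.

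## Appendix

### A. Proof of Lemma 2

Put $I(a)=\mathbb E\min\{Y,a\}$. For $a\in(0,1]$ we have $\min\{Y,a\}\ge aY$, so $I(a)\ge\mu a$.

Call user $u$ *active* if $g_u>\phi_u$. By concavity and continuity,
$$v_u(y)=v_u(0)+\int_{(0,1]}\min\{y,a\}\,\nu_u(da)$$
for a nonnegative measure $\nu_u$. For an active user put $R=g_u/\phi_u>1$, so that $\mathbb Ev_u(Z_u/\phi_u)=R\,\mathbb Ev_u(Y)$. There is an $a_u\in(0,1]$ with
$$\mathbb E\min\{Z_u/\phi_u,a_u\}\ge R\,I(a_u).$$
Otherwise, integrating the reverse strict inequality against $\nu_u$ and using $v_u(0)\ge0$ and $v_u\not\equiv0$ would contradict the definition of $R$.

Set $\ell_u=\phi_ua_u$ and $p_u=\mathbb E\min\{Z_u,\ell_u\}/\ell_u\le1$. Then
$$\phi_u<g_u\le\frac{p_u\ell_u}{I(a_u)}\le\frac{p_u\phi_u}{\mu}.$$
Thus $p_u>\mu$, and the active users form an array.

If $z$ is feasible in (4), then by (1),
$$\sum_u\frac{z_u}{\ell_u}\min\{Z_u,\ell_u\}\le\min\{Y,a\}.$$
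Taking expectations gives $\kappa(a)\le I(a)$. Hence $d(a_u)\le I(a_u)$, and $g_u$ is at most the gain of the corresponding entry. Finally, $\sum_ug_u\le1+\sum_{u\text{ active}}(g_u-\phi_u)$. ∎

### B. Proof of Lemma 3

We induct on the number $K$ of distinct levels. The empty array has value $1\le P$. Let the levels be $x_1>\dots>x_K>\mu$, and put $x_{K+1}=0$.

By (4), $\kappa$ is concave and piecewise linear with slopes $x_1,\dots,x_{K+1}$. The *floor* $\xi_e$ of an entry is the right derivative of $\kappa$ at $a_e$. It satisfies $\kappa(a_e)=\xi_ea_e+T(\xi_e)$.

Deleting an entry lowers $T$, and so cannot lower any other gain. An entry with $g_e\le\phi_e$ can therefore be deleted without loss. If $g_e>\phi_e$, then $\xi_e<p_e$, because $d(a_e)\ge\xi_ea_e$.

For any $\xi\in\{0\}\cup(\mu,p_e)$, define the *weight* $w_e=\ell_e(p_e-\xi)/T(\xi)\in(0,1]$. The bound $\kappa(a_e)\le\xi a_e+T(\xi)$ gives
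$$g_e\ge F_e(w_e,\phi_e),\qquad 
F_e(w,\phi)=\begin{cases}H_{\xi/p_e}(w,\phi),&\xi>0,\\ \min\{w,\ \phi p_e/\mu\},&\xi=0.\end{cases} \tag{5}$$
Equality holds when $\xi=\xi_e$. Each $F_e$ is continuous, nondecreasing, concave and positively homogeneous.

**Step 1: a level that is not a floor.** Suppose that $x_n$, with $2\le n\le K$, is not the floor of any entry. Write $x_n=\lambda x_{n-1}+(1-\lambda)x_{n+1}$. Split each entry at level $x_n$ into two entries at levels $x_{n-1}$ and $x_{n+1}$, dividing its length and bandwidth in the proportions $\lambda$ and $1-\lambda$.

This preserves each $a_e$ and the sum of the numerators $p_e\ell_e$ of the two pieces. It changes $T$ only on $(x_{n+1},x_{n-1})$, which contains no floor. So no denominator $d(a_e)$ increases. Discard any pieces at level zero, which have zero gain. The result has fewer levels and no smaller value, so the value is at most $P$.

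**Step 2: arrays with at most $K$ entries.** By induction we may assume that there are $K$ levels with one entry each, and that $g_e>\phi_e$ for all $e$. By Step 1 we may assume that each of $x_2,\dots,x_K$ is a floor. Every floor lies below its entry's level. It follows successively that the entry at $x_n$ has floor $x_{n+1}$, for $n=1,\dots,K$.

Raise all the weights in (5) to $1$. This gives a chain with $q_n=x_{n+1}/x_n$ for $n<K$, in which the last entry has index $0$ and $q_0=\mu/x_K$. The product of the $q$'s is $\mu/x_1\ge\mu$. So the value is at most $P$.

**Step 3: reduction to $K+1$ ordered entries.** Take any array with $K$ levels, and let $\Lambda_n$ be its total length at level $x_n$. Holding $d$ and the numbers $a_e$ fixed, consider the linear program
$$\max_{z\ge0}\ \sum_{n,e}z_{ne}\Big(\frac{x_n}{d(a_e)}-\frac1{a_e}\Big)
\quad\text{s.t.}\quad \sum_ez_{ne}\le\Lambda_n\ \ (1\le n\le K),\qquad \sum_{n,e}\frac{z_{ne}}{a_e}\le1 .$$
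The array itself gives a feasible point. Take an optimal vertex, and turn each positive variable into an entry $(x_n,z_{ne},z_{ne}/a_e)$. The new array has no larger $T$, and hence no smaller value. It has at most $K+1$ entries.

By Step 2 we may assume that it has exactly $K+1$ entries. Then all $K+1$ constraints are tight, so $T$ and $d$ are unchanged. By Steps 1 and 2 we may also assume that $g_e>\phi_e$ for all $e$, and that each of $x_2,\dots,x_K$ is a floor. So is $x_{K+1}$, since it is the floor of any entry at level $x_K$.

No two entries satisfy both $p_e>p_{e'}$ and $\xi_e<\xi_{e'}$. Indeed, the second inequality implies $d(a_e)>d(a_{e'})$. Exchanging the values of $a$ on equal small lengths of the two entries would then preserve the constraints and strictly improve the objective.

We can therefore number the entries $1,\dots,K+1$ so that levels and floors are both nonincreasing. Exactly one level $x_i$ and exactly one floor $x_j$ are repeated. We have $j>i$, since otherwise entry $j$ would have level and floor both equal to $x_j$. The structure is:

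| Entry | Level | Floor |
|---|---|---|
| $n\le i$ | $x_n$ | $x_{n+1}$ |
| $i<n<j$ | $x_{n-1}$ | $x_{n+1}$ |
| $n\ge j$ | $x_{n-1}$ | $x_n$ |

If $j=i+1$, entries $i$ and $j$ have the same level and floor. Merge them by adding their lengths and their bandwidths. Their weights add and $F_e$ is superadditive, so the value does not decrease and Step 2 applies. From now on assume $j\ge i+2$.

**Step 4: isolating a block.** Call entries $i,\dots,j$ the *block*. Keep the levels fixed, and use the floors in the table as the values of $\xi$ in (5). Compute the weights of block entries with $T$ summed over the block only. Give all other entries weight $1$. Define
$$X_n=F_n(w_n,\phi_n)-\phi_n,\qquad \bar V=1+\sum_nX_n .$$
No weight has decreased, so $\bar V$ is at least the value of the array.

Now allow arbitrary positive block lengths and bandwidths, without increasing the block's total bandwidth. We claim that
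$$\bar V\le P+\min_{i\le n\le j}X_n. \tag{6}$$

To see this, delete block entry $n$, which can only raise the other block weights. Give the entry outside the block at level $x_t$ the length $R^{\,t-i}$, and let $R\to\infty$. The entries above the block become negligible. Those below it do not affect $T$ at any floor of the block. Each entry outside the block has weight tending to $1$.

By (5), the resulting arrays have values with lower limit at least $\bar V-X_n$. They have $K$ entries, so Step 2 proves (6). By continuity, (6) also holds at limits of these weights and bandwidths.

It now suffices to reach, without decreasing $\bar V$, either a chain or a point where some block entry has $X_n\le0$.

**Step 5: the case $j\ge i+3$.** Vary the division of length between entries $i$ and $i+1$, keeping their total length fixed. Independently, vary the length of entry $j$. Then $\alpha=w_i$ and $\beta=w_j$ range over $(0,1)^2$, and
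$$w_{i+1}=C(1-\alpha),\qquad w_{j-1}=C'(1-\beta)$$
for constants $C,C'$. All other weights stay fixed.

Keep each ratio $\phi_n/w_n$ fixed. By homogeneity, both $\bar V$ and the total bandwidth are affine in $(\alpha,\beta)$. Move along a line of constant bandwidth, in a direction that does not decrease $\bar V$, to the boundary of the square. There one of the four weights vanishes, and so does the corresponding $X_n$. Now (6) applies.

**Step 6: the case $j=i+2$.** Name the block entries $A,B,C$, in order. Their weights are
$$w_A=\alpha,\qquad w_B=(1-\alpha)(1-\beta),\qquad w_C=\beta,$$
and every $(\alpha,\beta)\in(0,1)^2$ can be realized.

Suppose first that $j\le K$. The three functions $F_e$ are then harmonic means, with $q_A=x_{i+1}/x_i$, $q_C=x_{i+2}/x_{i+1}$ and $q_B=q_Aq_C$. Maximize $\bar V$ over $(\alpha,\beta)\in[0,1]^2$ and the block bandwidths. By Lemma 5 below, some $X_e\le0$ at the maximizer, and (6) applies.

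Suppose instead that $j=K+1$. Put $q=x_K/x_{K-1}$, $q'=\mu/x_K$ and $Q=qq'$. Write
$$g_A=H_q(\alpha,\phi_A),\qquad g_B=\min\{w_B,\phi_B/Q\},\qquad g_C=\min\{\beta,\phi_C/q'\}.$$
By (6) we may assume $g_A>\phi_A$, and hence $g_A\le\alpha$. Put $t=g_C+qg_B\le1$. Then
$$\phi_A\ge qg_A,\qquad \phi_B+\phi_C\ge q't,\qquad g_A+g_B\le1,\qquad g_A+g_B+g_C\le1+g_Ag_C. \tag{7}$$
The last inequality follows from $g_B\le(1-g_A)(1-g_C)$.

We replace the block by chain pairs whose $q$'s have product $Q$. Together with the entries above the block, they form a chain.

*If $t\ge q$,* use the pair $(\phi_A,q/t)$ and the index-$0$ pair $(q't,q't)$. These use no more bandwidth than the block. Their total gain is
$$1+H_{q/t}(1,\phi_A)\ \ge\ 1+tH_q(1,\phi_A)\ \ge\ 1+g_Cg_A ,$$
which by (7) is at least the gain of the block.

*If $t<q$,* let $b=\phi_A+\phi_B+\phi_C$, and use the single index-$0$ pair $(\min\{b,Q\},Q)$. When $b\le Q$, its gain $b/Q$ is at least the gain of the block, since each $g_e\le\phi_e/Q$. When $b>Q$, it contributes $1-Q$ to the value, while (7) gives
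$$X_A+X_B+X_C\le(1-q)(g_A+g_B)+(1-q')t\le(1-q)+(1-q')q=1-Q .$$

In all cases $\bar V\le P$. ∎

### C. The three-entry lemma

**Lemma 5.** *Let $q_A,q_C\in(0,1)$ and $q_B=q_Aq_C$. For $(\alpha,\beta)\in[0,1]^2$ put $w_A=\alpha$, $w_C=\beta$ and $w_B=(1-\alpha)(1-\beta)$. Let $X_e=H_{q_e}(w_e,\phi_e)-\phi_e$. At every maximizer of $X_A+X_B+X_C$ over $\alpha$, $\beta$ and $\phi_e\ge0$, subject to an upper bound on $\sum_e\phi_e$, some $X_e\le0$.*

*Proof.* Suppose that all three are positive. Then $0<\phi_e<w_e$ and $\alpha,\beta\in(0,1)$. We show that the second-order condition fails.

Bandwidth can be moved between entries or removed. Hence the three derivatives $\partial H_{q_e}/\partial\phi_e$ have a common value $\eta^2$, with $\eta\ge1$. Putting $r_e=\sqrt{q_e}$ and solving gives
$$\phi_e=\frac{w_er_e(1-\eta r_e)}{\eta(1-r_e^2)},\qquad H_{q_e}(w_e,\phi_e)=\frac{w_e(1-\eta r_e)}{1-r_e^2}. \tag{8}$$
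In particular $\eta r_e<1$. Let $b=\sum_e\phi_e$ at the maximizer, and define
$$S_n=\sum_e\frac{w_er_e^n}{1-r_e^2},\qquad \psi_e(\eta)=\frac{(1-\eta r_e)^2}{1-r_e^2},\qquad \Psi(\alpha,\beta,\eta)=\eta^2b+\sum_ew_e\psi_e(\eta).$$

For nearby $(\alpha,\beta)$, take $\eta=S_1/(b+S_2)$ in (8). The resulting bandwidths are positive and sum to $b$. Their total gain is
$$S_0-\frac{S_1^2}{b+S_2}=\min_\eta\Psi(\alpha,\beta,\eta).$$
This function of $(\alpha,\beta)$ therefore has a local maximum at our point. The first-order conditions are
$$\psi_A=(1-\beta)\psi_B,\qquad\psi_C=(1-\alpha)\psi_B. \tag{9}$$

Put $U_A=\Psi_{\alpha\eta}$ and $U_C=\Psi_{\beta\eta}$. We have $\Psi_{\alpha\alpha}=\Psi_{\beta\beta}=0$, $\Psi_{\alpha\beta}=\psi_B$ and $\Psi_{\eta\eta}=2S_1/\eta$. The Hessian of $\min_\eta\Psi$ is
$$\begin{pmatrix}0&\psi_B\\ \psi_B&0\end{pmatrix}-\frac{\eta}{2S_1}\begin{pmatrix}U_A^2&U_AU_C\\U_AU_C&U_C^2\end{pmatrix}.$$
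At a local maximum its determinant is nonnegative. This means
$$\psi_BS_1/\eta\le U_AU_C. \tag{10}$$

We now estimate both sides. Put
$$y_e=\frac{1-\eta r_e}{1-r_e}\in(0,1],\qquad \omega=\frac{r_B}{(1+r_A)(1+r_B)(1+r_C)} .$$

*Right side.* By (9),
$$U_A=\psi_A\Big(\frac{\psi_A'}{\psi_A}-\frac{\psi_B'}{\psi_B}\Big)=-\frac{2y_Ar_A(1-r_C)}{(1+r_A)\,y_B(1-r_B)},$$
and symmetrically for $U_C$. Since $r_B=r_Ar_C$,
$$(1+r_B)(1-r_A)(1-r_C)\le(1+r_B)(1-\sqrt{r_B})^2\le(1-r_B)^2 .$$
Consequently
$$U_AU_C\le4\omega\,y_Ay_C/y_B^2. \tag{11}$$

*Left side.* Direct expansion, followed by $\eta-r\ge\eta(1-r)$, gives
$$\psi_B-\psi_A=\frac{(r_A-r_B)\big[(1-\eta r_A)(\eta-r_B)+(1-\eta r_B)(\eta-r_A)\big]}{(1-r_A^2)(1-r_B^2)}\ge\frac{\eta r_A(1-r_C)(y_A+y_B)}{(1+r_A)(1+r_B)} .$$
The same bound holds with $A$ and $C$ exchanged. By (9), $\beta\psi_B=\psi_B-\psi_A$ and $\alpha\psi_B=\psi_B-\psi_C$. Dropping the positive $B$ term from $S_1$, we obtain
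$$\psi_BS_1/\eta>\omega\,(y_A+y_C+2y_B). \tag{12}$$

*Comparison.* Put $z_e=1/r_e-1$, so that $1-y_e=(\eta-1)/z_e$. Since $z_B\ge z_A+z_C$, we have $1/z_B\le(1/z_A+1/z_C)/4$. With $\bar y=(y_A+y_C)/2$, this gives
$$y_B\ge(1+\bar y)/2\ge\sqrt{\bar y}\ge\bar y .$$
Hence $y_A+y_C+2y_B\ge4\bar y\ge4y_Ay_C/y_B^2$. So (11) and (12) contradict (10). ∎

### D. Proof of Lemma 4

Fix $N$. Chains with $k\le N$ form a compact set, because every $q_i\ge\mu$. Choose one of maximum value and, among these, one with the smallest $k$.

If $k=0$, then $\phi_0\ge q_0g_0\ge\mu g_0$, so the value is at most $1+\rho$. Assume $k\ge1$.

A pair with $i\ge1$ and $g_i=\phi_i$ could be deleted. Hence $0<\phi_i<g_i<1$ for $i\ge1$. Writing $o(x)=x/(1-x)$, we have $q_i=o(\phi_i)/o(g_i)$.

Suppose $g_0+g_1\le1$. Replace pairs $0$ and $1$ by the index-$0$ pair $(\phi_0+\phi_1,q_0q_1)$. Its gain is at least $g_0+g_1$, since $g_i\le\phi_i/q_i$. This contradicts the choice of the chain. So $g_0>1-g_1>0$.

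We may take $q_0=\phi_0/g_0$ and regard the $\phi_i$ and $g_i$ as the variables. The product constraint becomes
$$Q:=\frac{\phi_0}{g_0}\prod_{i\ge1}\frac{o(\phi_i)}{o(g_i)}\ge\mu .$$
If $Q>\mu$, we could increase $g_1$. Therefore $Q=\mu$, and no small feasible change that preserves the value can increase $Q$. We use this to identify the chain.

- **The gain $g_0$ equals $1$.** Otherwise, moving gain from $g_1$ to $g_0$ would change $\ln Q$ at the rate $\frac1{g_1(1-g_1)}-\frac1{g_0}>0$.
- **The bandwidths $\phi_1,\dots,\phi_k$ are equal.** Moving bandwidth between pairs $0$ and $i$ shows that $\phi_0=\phi_i(1-\phi_i)$. For distinct $i,j\ge1$ we have $\phi_i+\phi_j<1$, so $\phi_i=\phi_j$. Call the common value $\phi$.
- **The gains $g_1,\dots,g_k$ are equal.** Vary $g_i$ and $g_j$ with $\pi=o(g_i)o(g_j)$ fixed. Then
$$g_i+g_j=1+\frac{\pi-1}{1+\pi+o(g_i)+o(g_j)} .$$
If $\pi\le1$, we can move them apart without loss until the smaller equals $\phi$, and then delete that pair. This contradicts the choice of the chain. So $\pi>1$, and the sum is maximized only at $g_i=g_j$.

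It follows that $q_i=(\mu/(\phi(1-\phi)))^{1/k}$ for all $i\ge1$, and that $(k,\phi)$ is admissible. The value of the chain is the corresponding term of (3). Since $N$ was arbitrary, $P\le G(\rho)$. ∎

### E. Proof of the lower bound in Theorem 1

Take $k\ge1$, positive bandwidths $\phi_1,\dots,\phi_{k+1}$ summing to $1$, and $q_1,\dots,q_k\in(0,1]$ with
$$\phi_{k+1}\prod_{i=1}^kq_i=\mu .$$
Put $p_1=1$ and $p_{i+1}=q_ip_i$. For small $\varepsilon>0$, let $\ell_i=\varepsilon^{k+1-i}$ for $i\le k$, and define $\ell_{k+1}$ by $\sum_{i=1}^{k+1}p_i\ell_i=\mu$. Then $0<\ell_i<\phi_i$ for all $i$, and $\ell_{k+1}\to\phi_{k+1}$ as $\varepsilon\to0$.

*Users.* User $i$ has $v_i(y)=\min\{y/a_i,1\}$, where $a_i=\ell_i/\phi_i$. This is a loss of the form stated in the theorem.

*Demands.* Let $J(m)\in\{1,\dots,k+1\}$ satisfy $\Pr(J(m)\ge i)=p_i$, and set
$$1-MD(m)=\ell_1+\dots+\ell_{J(m)}. \tag{13}$$
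The load is $\rho$. We take the $J(m)$ to be either all equal or independent.

*Policy.* Give user $i$ a fraction $\phi_i$ of the band, and mark a part of width $\ell_i$ as protected. In each minislot, puncture all unprotected parts first. Then puncture the protected parts in the order $k+1,k,\dots,1$.

User $i$ keeps its protected part exactly in the minislots with $J(m)\ge i$. So (2) gives
$$g_i=p_i\ell_i/I(a_i),\qquad I(a)=\mathbb E\min\{Y,a\}.$$
Since $I\le\mu$, we have $\liminf_{\varepsilon\to0}g_{k+1}\ge1$.

Let $\chi=1$ if the $J(m)$ are all equal, and $\chi=M$ if they are independent. For $i\le k$, the probability that some $J(m)$ exceeds $i$ is at most $\chi p_{i+1}$. Outside that event,
$$Y\le\frac{\ell_i}{M}\sum_m\mathbf 1\{J(m)=i\}+O(\varepsilon\ell_i).$$
Hence $I(a_i)\le\chi p_{i+1}a_i+(p_i-p_{i+1})\ell_i+O(\varepsilon\ell_i)$, and
$$\liminf_{\varepsilon\to0}\sum_ig_i\ \ge\ 1+\sum_{i=1}^k\frac1{1-q_i+\chi q_i/\phi_i}. \tag{14}$$

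To obtain $1+\rho$, take $k=1$, $\phi_1=\rho$, $q_1=1$ and $\phi_2=\mu$. The demands are then deterministic, so they are also i.i.d., and (14) holds with $\chi=1$.

For an admissible pair $(k,\phi)$, take $\chi=1$ and use $k$ users with bandwidth $\phi$ and $q_i=(\mu/(\phi(1-\phi)))^{1/k}$. Give the last user bandwidth $\phi(1-\phi)$. If any bandwidth remains, insert one more user with that bandwidth and with $q_i=1$. The right side of (14) is then the corresponding term of (3). Lemma 1 completes the proof. ∎

### F. Proofs of Theorems 2 and 3

*The transition.* If $\mu>1/4$, no pair is admissible. If $\mu=1/4$, only $(1,1/2)$ is admissible, and it gives $7/4=1+\rho$. If $\mu<1/4$, that pair gives
$$\frac54+\frac1{1+4\mu}=1+\rho+\frac{(1-4\mu)^2}{4(1+4\mu)}>1+\rho .$$
Part 1 of Theorem 3 follows from this, Theorem 1, and the deterministic example in Appendix E.

*Asymptotic upper bound.* For an admissible pair we have $\phi\le1/k$, and $q=(\mu/(\phi(1-\phi)))^{1/k}$ satisfies $q\ge e^{-L/k}$. Its term in (3) is therefore at most
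$$2+k\min\{1,\phi/q\}\le2+\min\{k,e^{L/k}\}\le2+k_*,$$
where $k_*\ln k_*=L$. As $L\to\infty$, $k_*\sim L/\ln L$.

*Asymptotic lower bound.* Fix $M$ and $\zeta\in(0,1)$. In Appendix E take independent $J(m)$ and
$$k=\Big\lfloor\frac{(1-\zeta)L}{\ln L}\Big\rfloor,\qquad \phi_i=\frac1{k+1},\qquad q_i=q=((k+1)\mu)^{1/k}.$$
Then $q\le(1+o(1))L^{-1/(1-\zeta)}$, so $M(k+1)q\to0$. By (14), $G_M(\rho)\ge(1-o(1))k$. Letting $\zeta\to0$ and using $G_M\le G$ proves both asymptotic statements.

*Many minislots.* With i.i.d. demands, $Y$ is the average of $M$ independent $[0,1]$-valued variables of mean $\mu$. Hence $\mathbb E|Y-\mu|\le\sqrt{\mu\rho/M}$. Concavity gives
$$\mathbb Ev_u(Y)\ge v_u(\mu)\frac{\mathbb E\min\{Y,\mu\}}{\mu}\ge v_u(\mu)\Big(1-\sqrt{\frac{\rho}{4M\mu}}\Big).$$
Put $z_u=\mathbb EZ_u\le\phi_u$. Jensen's inequality and concavity give
$$\phi_u\mathbb Ev_u(Z_u/\phi_u)\le v_u(\mu)\max\{\phi_u,z_u/\mu\}\le v_u(\mu)\Big(\phi_u+\frac{\rho}{\mu}z_u\Big).$$
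Divide and sum over $u$, using $\sum_uz_u=\mu$. Lemma 1 then gives part 3 of Theorem 3. ∎

### G. Proof of Theorem 4

For a preset-share policy,
$$Z_u-\phi_uY=\sum_m(\phi_u-\gamma_{u,m})D(m).$$
The constraints on the shares give
$$\sum_u(\phi_u-\gamma_{u,m})_+=\sum_u(\gamma_{u,m}-\phi_u)_+\le\delta\sum_u\gamma_{u,m}=\delta .$$
Therefore $\sum_u\mathbb E(Z_u-\phi_uY)_+\le\delta\rho$.

Let $B_u$ be a Lipschitz constant of $v_u$ on $[\delta,1]$. Since $Y\ge\delta$ and $v_u$ is nondecreasing,
$$\phi_uv_u(Z_u/\phi_u)\le\phi_uv_u(Y)+B_u(Z_u-\phi_uY)_+ .$$
Hence
$$\sum_ug_u\le1+\delta\rho\,\max_u\frac{B_u}{\mathbb Ev_u(Y)}. \tag{15}$$

*Part 1.* By concavity we may take $B_u=v_u(\delta)/\delta\le\mathbb Ev_u(Y)/\delta$. Then (15) is at most $1+\rho$, and Lemma 1 gives the inclusion.

For sharpness, use the deterministic example of Appendix E with $\delta=\mu$. Its policy has the constant shares $\gamma_{u,m}=(\phi_u-Z_u)/\rho$, which satisfy Definition 3. It is therefore minislot-homogeneous, and its total gain approaches $1+\rho$.

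*Part 2.* The upper bounds follow from $\mathcal C^{RP}\subseteq\mathcal C^{PS}$.

For the lower bounds, fix any system from Appendix E, including its $\varepsilon$ and its loss functions. With probability $\tau$, replace the right side of (13) by $\tau$. Do this simultaneously in all minislots when the $J(m)$ are equal, and independently when they are independent. Restore the load to $\rho$ by raising $\ell_{k+1}$ by $O(\tau)$, both in (13) and in the policy. This is possible for small $\tau$ because $\ell_{k+1}<\phi_{k+1}$.

As $\tau\to0$, the gains of the priority policy converge to their original values. The perturbed system has a sharing factor, and every valid one has $\delta\le\tau$. The fixed constants $B_u=1/a_u$ can be used in (15), so Lemma 1 gives $\mathcal C^{PS}\subseteq(1+O(\tau))\,\mathcal C^{RP}$. Thus
$$\theta(\mathcal C,\mathcal C^{PS})\ge\frac{\theta(\mathcal C,\mathcal C^{RP})}{1+O(\tau)} .$$
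Let $\tau\to0$ and then $\varepsilon\to0$. The lower bounds of Appendices E and F carry over to $\theta(\mathcal C,\mathcal C^{PS})$. ∎
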